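# Sharp Range of Validity of the Dilute Expansion of Harish-Chandra-Itzykson-Zuber Integrals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the error in the dilute expansion of large $N$ Harish-Chandra-Itzykson-Zuber integrals proposed by Bun, Bouchaud, Majumdar and Potters, for continuous, compactly supported spectral densities of width $\sigma\to\infty$. The error was predicted to be $O(\sigma^{-6})$. We prove that this holds if and only if an explicit integral is finite. In general the error is $o(\sigma^{-2})$, and no better rate is possible. Power-law zeros of the densities can produce anomalous terms. If the strongest singularity is a gap with square-root edges, or a cubic-root cusp, facing a regular point of the other spectrum, the error is of order $\sigma^{-6}\ln\sigma$ or $\sigma^{-16/3}$ respectively, with explicit amplitudes. For the unitary integral at finite $N$, with eigenvalues placed at quantiles, the $\sigma^{-2}$ term is correct exactly when $\sigma^2=o(N)$, and we compute the crossover.

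---

An exact formula is most useful when one can read off its size, and this is notoriously hard for the Harish-Chandra-Itzykson-Zuber (HCIZ) integral [1,2]. For Hermitian matrices with eigenvalues $a_1<\dots<a_N$ and $b_1<\dots<b_N$, it reads
$$
\mathcal I_N(A,B)=\int_{U(N)}dU\,e^{\operatorname{Tr}AUBU^\dagger}=\det(e^{a_ib_j})\prod_{i<j}\frac{j-i}{(a_j-a_i)(b_j-b_i)}. \tag{1}
$$
We are interested in $F(t)=\lim N^{-2}\ln\mathcal I_N(NtA,B)$, where the coupling $t=\sigma^2$ amounts to dilating both spectra by $\sigma$.

This limit was found by Matytsin [3] and established by Guionnet and Zeitouni [4]. We use their result as stated in [5, Theorem 1.1]. If the spectral measures have uniformly bounded supports and converge weakly, then $F(t)$ exists and is weakly continuous in the two limits. If moreover $\Sigma_Z=\iint\rho_Z(x)\rho_Z(y)\ln|x-y|$ is finite for $Z=A,B$, then
$$
F(t)=\frac t2\int x^2(\rho_A+\rho_B)\,dx-\frac{\ln t+\Sigma_A+\Sigma_B}{2}-\frac34-\frac12\inf\int_0^1\!ds\!\int\! dx\,\rho\Big(tv^2+\frac{\pi^2\rho^2}{3t}\Big). \tag{2}
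$$
The infimum is over weak solutions of $\partial_s\rho+\partial_x(\rho v)=0$ that join $\rho_A$ to $\rho_B$.

Eq. (2) can rarely be evaluated. Bun, Bouchaud, Majumdar and Potters [6] expanded it in the dilute limit $t\to\infty$, for densities of arbitrary shape that vanish at their edges. Accordingly, *we assume that $\rho_A,\rho_B$ are continuous on $\mathbb R$ and compactly supported*, unless stated otherwise. Let $X_Z(p)$ be the quantile function of $\rho_Z$, put $r_Z(p)=\rho_Z(X_Z(p))$, and define the error $D(t)$ by
$$
F(t)=t\int_0^1X_AX_B\,dp-\frac{\ln t+\Sigma_A+\Sigma_B}{2}-\frac34-\frac{c_1}{t}+D(t),\qquad c_1=\frac{\pi^2}{6}\int_0^1r_Ar_B\,dp. \tag{3}
$$
Eq. (26) of [6] states that $D=O(t^{-3})$. For $\rho_A=\rho_B=\rho$, Eq. (25) of [6] states that $D=\frac{\pi^4}{24t^3}\int\rho^3\rho'^2+O(t^{-5})$.

These formal results are still the reference for the dilute regime in the recent work of Maillard and Mourrat [5]. When one spectrum is uniform, the determinant in (1) is a Vandermonde determinant and $F$ is explicit [5,7]. For general spectra, the estimates of Graczyk and Sawyer [8] have $N$-dependent constants, and neither they nor the bounds of Floater [9] resolve the term $c_1/t$. For the classical Schrödinger problem, the analogue of that term was proved in [10].

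In this Letter, we determine when the two statements of [6] hold and what replaces them when they fail. There are three results.

**(i) Arbitrary shapes.** The functions $r_Z$ are continuous, and they vanish at $p=0,1$ and at the jumps of $X_Z$. The open set $\mathcal O=\{r_Ar_B>0\}$ has full measure in $[0,1]$, and $X_Z'=1/r_Z$ there. With $\lambda_Z=(\ln r_Z)'$, put
$$
c_3=\frac{\pi^4}{360}\int_{\mathcal O}(r_Ar_B)^3\big(4\lambda_A^2+7\lambda_A\lambda_B+4\lambda_B^2\big)\,dp . \tag{4}
$$
We set $c_3=\infty$ unless both $r_Z$ are locally absolutely continuous on $\mathcal O$. *Then*
$$
0\le D(t)\le \frac{c_3}{t^3}\quad(t>0),\qquad \lim_{t\to\infty}t^3D(t)=c_3\in(0,\infty],\qquad \lim_{t\to\infty}tD(t)=0. \tag{5}
$$
*The last limit has no general rate: for every positive function $\omega(t)\to0$ there is a density $\rho_A=\rho_B$ with $tD(t)\ge\omega(t)$ along a sequence $t\to\infty$.*

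**(ii) Power-law zeros.** We say that a density is of *power type* if it is smooth and positive on finitely many open intervals, vanishes elsewhere, and has the form $|x-e|^{\alpha}g(|x-e|^{\delta})$ near each end $e$ of each interval. Here $\alpha,\delta>0$, $g$ is smooth, and $g(0)>0$. If two intervals share an endpoint, we require the same $\alpha$ on both sides.

Let both densities be of power type. A *singularity* is a zero $p_0$ of $r_Ar_B$. If $X_A$ or $X_B$ jumps at $p_0$, its two sides count as separate singularities. On each side,
$$
r_Z\sim k_Z|p-p_0|^{\gamma_Z},\qquad \gamma_Z=\frac{\alpha_Z}{1+\alpha_Z},
$$
with $\alpha_Z=0$ if $r_Z(p_0)>0$. Let $\gamma$ be the minimum of $2/3$ and of all the sums $\gamma_A+\gamma_B$. Call a singularity *leading* if $\gamma_A+\gamma_B=\gamma$, and put $\kappa=2/(1-\gamma)$. *Then, as $t\to\infty$,*
$$
\begin{aligned}
D&=Kt^{-\kappa}(1+o(1)) &&\text{if }\kappa<3,\\
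D&=Kt^{-3}\ln t+O(t^{-3}) &&\text{if }\kappa=3,\\
c_3t^{-3}-D&\asymp t^{-\kappa} &&\text{if }3<\kappa<5,\\
c_3t^{-3}-D&\asymp t^{-5}\ln t &&\text{if }\kappa=5,\\
c_3t^{-3}-D&=O(t^{-5}) &&\text{if }\kappa>5.
\end{aligned} \tag{6}
$$
*The constant $K$ is positive. It is a sum of contributions from the leading singularities, each depending only on the local values of $\gamma_Z$ and $k_Z$. For $\kappa=3$, each side of a leading singularity contributes*
$$
\frac{\pi^4}{240}(k_Ak_B)^3\big(4\gamma_A^2+7\gamma_A\gamma_B+4\gamma_B^2\big). \tag{7}
$$
*For $\kappa<3$, consider a leading singularity with $r_B(p_0)=r>0$ and $\rho_A\sim g_\pm|x-e|^\alpha$ on the two sides of $e$, where one of $g_\pm$ is zero at the edge of a gap. It contributes*
$$
\zeta(2\alpha+3)\,\Gamma(1+\alpha)^2\,r^{2\alpha+2}\;\frac{g_+^2+g_-^2-2g_+g_-\cos\pi\alpha}{2\cos\pi\alpha}. \tag{8}
$$

**(iii) Finite $N$.** Give $A$ and $B$ the eigenvalues $X_Z(p_i)$, where $p_i=(i-\frac12)/N$. Write $\Delta X_Z$ for the increment of $X_Z$ between $p_i$ and $p_j$, and define $R_N$ by
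$$
\frac{\ln\mathcal I_N(NtA,B)}{N^2}=\frac tN\sum_iX_A(p_i)X_B(p_i)-\frac1{N^2}\sum_{i<j}\ln\frac{t\,\Delta X_A\,\Delta X_B}{p_j-p_i}-R_N(t). \tag{9}
$$
The two sums are the finite $N$ form of the terms preceding $c_1/t$ in (3). *If $N,t\to\infty$ with $t/N\to\tau\in(0,\infty)$, then*
$$
tR_N(t)\to-\tau\int_0^1dp\,\ln\prod_{k\ge1}\Big(1-e^{-k\tau/(r_Ar_B)}\Big)<c_1 . \tag{10}
$$
*The limit is $c_1$ if $\tau=0$, and $0$ if $\tau=\infty$.*

The proofs combine two descriptions of the integral. An exact factorization of the determinant gives (iii) and shows that the error is local in $p$. Two-sided bounds on Matytsin's action give (i) and the exponents in (ii). Locality then gives the amplitudes. Below, $c$ and $C$ denote positive constants that depend only on the densities.

We begin with the factorization. For strictly increasing $a$ and $b$, we claim that
$$
\det(e^{a_ib_j})=e^{\sum_ia_ib_i}\prod_{i<j}\big(1-e^{-Q_{ij}}\big),\qquad Q_{ij}=\sum_{k,l=i}^{j-1}M^{ij}_{kl}\,(a_{k+1}-a_k)(b_{l+1}-b_l), \tag{11}
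$$
where $M^{ij}$ is a *doubly stochastic* matrix that depends only on the eigenvalues with indices in $[i,j]$.

Write $Z(a;b)=\det(e^{a_kb_l})$ for increasing sequences of any common length. It is positive by (1), and the empty determinant is $1$. We use the Desnanot-Jacobi identity
$$
\det E\;\det E^{kk'}_{ll'}=\det E^k_l\,\det E^{k'}_{l'}-\det E^k_{l'}\,\det E^{k'}_l\qquad(k<k',\ l<l'), \tag{12}
$$
where upper and lower indices mark deleted rows and columns. Such bilinear identities underlie the Toda structure of the HCIZ integral [11], and an approximate recursion of similar shape appears in [8].

Let $M_{kl}=\partial_{a_k}\partial_{b_l}\ln Z$. Insert a new row $a_k+\epsilon$ and a new column $b_l+\epsilon$, and apply (12) to the two adjacent rows and the two adjacent columns. The left side is positive, so the mixed second difference of $\ln Z$ is positive. Hence $M_{kl}\ge0$, a monotonicity that is known [12]. Next, $Z(a+\epsilon\mathbf 1;b)=e^{\epsilon\sum b_l}Z(a;b)$. Differentiating the logarithm in $\epsilon$ and $b_l$ gives $\sum_kM_{kl}=1$, and likewise $\sum_lM_{kl}=1$.

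Now let $Z_{[i,j]}$ be the principal minor on $[i,j]$. Put $a^-=(a_i,\dots,a_{j-1})$ and $a^+=(a_{i+1},\dots,a_j)$, and define $b^\pm$ similarly. Applying (12) to the first and last rows and columns gives
$$
\frac{Z_{[i,j]}Z_{[i+1,j-1]}}{Z_{[i,j-1]}Z_{[i+1,j]}}=1-e^{-Q_{ij}},\qquad Q_{ij}=\ln\frac{Z(a^+;b^+)Z(a^-;b^-)}{Z(a^+;b^-)Z(a^-;b^+)} .
$$
The product of the left sides over $i<j$ telescopes to $Z_{[1,N]}/\prod_iZ_{[i,i]}$. Moreover, $Q_{ij}$ is the integral of the mixed derivative of $\ln Z$ over the product of the segments $[a^-,a^+]$ and $[b^-,b^+]$. This proves (11), with $M^{ij}$ the average of $M$ over that square.

Double stochasticity gives two estimates:
$$
\begin{gathered}
Q_{ij}\ge(a_j-a_i)\min_l(b_{l+1}-b_l),\\
\Big|Q_{ij}-\frac{(a_j-a_i)(b_j-b_i)}{j-i}\Big|\le(j-i)\operatorname*{osc}_k(a_{k+1}-a_k)\operatorname*{osc}_l(b_{l+1}-b_l).
\end{gathered} \tag{13}
$$
Here $i\le k,l<j$ and $\operatorname{osc}=\max-\min$. The second estimate follows by subtracting its mean from each sequence of spacings. The first also holds with $a$ and $b$ exchanged.

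We can now prove (iii). Put $f(x)=-\ln(1-e^{-x})$, so that $\int_0^\infty f=\pi^2/6$, and let $w=1/(r_Ar_B)$. Take $a_i=NtX_A(p_i)$ and $b_i=X_B(p_i)$. Eqs. (1) and (11) give $R_N=N^{-2}\sum_{i<j}f(Q_{ij})$. With $\tau_N=t/N$ and $i=\lceil Np\rceil$, this reads
$$
tR_N=\int_0^1dp\;\tau_N\sum_{k=1}^{N-i}f(Q_{i,i+k}).
$$
The densities are bounded, so (13) gives $Q_{i,i+k}\ge ck\tau_N$. The integrand is therefore uniformly bounded, and it tends to zero if $\tau_N\to\infty$.

Suppose that $\tau<\infty$, and fix $p\in\mathcal O$ and a large $L$. The terms with $k\tau_N>L$ contribute at most $\int_{L/2}^\infty f(cx)\,dx$. For the other terms $k/N\le L/t\to0$, so (13) gives $Q_{i,i+k}=k\tau_Nw(p)(1+o(1))$ uniformly. The integrand thus tends to $\tau\sum_kf(k\tau w)$ if $\tau>0$, and to $\pi^2/(6w)$ if $\tau=0$. The former is strictly smaller, since $f$ is strictly decreasing. Dominated convergence proves (iii).

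At fixed $t$, the Riemann sums in (9) converge, because $c(p_j-p_i)\le\Delta X_Z\le C$. Since $\iint_{[0,1]^2}\ln|p-q|=-3/2$, we obtain
$$
R_N(t)\to R(t):=c_1/t-D(t).
$$
Letting $N$ grow fast enough with $t$ in (iii) now proves that $tD\to0$.

We turn to Matytsin's action. A path of densities is described by its quantile function $X(p,s)$. The minimal kinetic term $\iint\rho v^2$ equals $\iint X_s^2$, by [13, Theorem 8.3.1] and the fact that the quadratic Wasserstein distance on the line is the $L^2$ distance between quantile functions. Also $\int\rho^3dx=\int X_p^{-2}dp$, where $X_p$ is the almost everywhere derivative. Write $X=X^0+\xi$, where $X^0=(1-s)X_A+sX_B$ and $\xi$ vanishes at $s=0,1$. Then (2) becomes
$$
R(t)=\inf_\xi\iint\Big(\frac t2\,\xi_s^2+\frac{\pi^2}{6t\,X_p^2}\Big)\,dp\,ds . \tag{14}
$$

On $\mathcal O\times[0,1]$, define
$$
z=X^0_p=\frac{1-s}{r_A}+\frac s{r_B},\qquad \eta=\frac{s(1-s)}{2wz},\qquad y=\frac{s}{r_Bz}.
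$$
Direct calculation gives $-\eta_{ss}=z^{-3}$, $\;ds=z^2dy/w$ and $\eta=y(1-y)z/(2w^2)$. Where the $\lambda_Z$ exist, put $\bar\lambda=(1-y)\lambda_A+y\lambda_B$. Then $(z^{-3})_p=3\bar\lambda z^{-3}$ and $\eta_p=(\lambda_A+\lambda_B+\bar\lambda)\eta$. Integrating by parts in $s$ and changing variables to $y$, we find
$$
\begin{gathered}
\int_0^1\frac{ds}{z^2}=\frac1w,\qquad\int_0^1\eta_s^2\,ds=\frac1{12w^3},\\
\int_0^1\eta_{ps}^2\,ds=\frac3{2w^3}\int_0^1y(1-y)\,\bar\lambda\,(\lambda_A+\lambda_B+\bar\lambda)\,dy=\frac{4\lambda_A^2+7\lambda_A\lambda_B+4\lambda_B^2}{20w^3}.
\end{gathered} \tag{15}
$$
Thus $c_3=\frac{\pi^4}{18}\|\eta_{ps}\|^2$, with the norm of $L^2(\mathcal O\times(0,1))$. The choice $\xi=0$ in (14) gives $D\ge0$.

The next two inequalities adapt the usual relation between a convex functional and its Moreau-Yosida regularization [13, Chapter 3]. For the lower bound, let $\xi$ be $C^1$, supported in a compact subset of $\mathcal O\times[0,1]$ and zero at $s=0,1$, with $|\xi_p|\le z/2$. It is then admissible in (14). Since $(1+x)^{-2}\le1-2x+8x^2$ for $|x|\le\frac12$,
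$$
D\ge\frac{\pi^2}{3t}\iint\frac{\xi_p}{z^3}-\frac t2\|\xi_s\|^2-\frac{4\pi^2}{3t}\iint\frac{\xi_p^2}{z^4}. \tag{16}
$$

For the upper bound, suppose that the $r_Z$ are locally absolutely continuous on $\mathcal O$. Let $\chi(p)\in[0,1]$ be Lipschitz, and suppose that the integral (4) is finite over $\{\chi>0\}$. Then
$$
D\le\frac{\pi^2}{6t}\int\frac{(1-\chi)^2(1+2\chi)}{w}\,dp+\frac{\pi^4}{18t^3}\big\|(\chi^3\eta)_{ps}\big\|^2 . \tag{17}
$$

To prove this, let $G=(\chi/z)^3$ on $\mathcal O$ and $G=0$ elsewhere. Since $z^2\ge4s(1-s)w$, the function $G(\cdot,s)$ is continuous and belongs to $H^1_0(0,1)$ for $0<s<1$. The inequality of arithmetic and geometric means gives $X_p^{-2}\ge3\chi^2z^{-2}-2GX_p$. As measures, $X_p\,dp\le dX$ and $G\,dX^0=Gz\,dp$. Hence
$$
\int X_p^{-2}\,dp\ge\int\frac{3\chi^2-2\chi^3}{z^2}\,dp+2\int G_p\,\xi\,dp .
$$
There is no boundary term at $p=0$, because $G=o(p^{1/2})$ and a monotone $L^2$ function is $o(p^{-1/2})$. The same holds at $p=1$.

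The product $G_p\xi$ is integrable in $(p,s)$. Indeed, $|\xi|\le\sqrt{s(1-s)}\,\|\xi_s(p,\cdot)\|_2$ and $\int\sqrt{s(1-s)}\,z^{-3}ds=\frac\pi8w^{-3/2}$. Since $G=-(\chi^3\eta)_{ss}$, we get $\iint G_p\xi=\iint(\chi^3\eta)_{ps}\xi_s$. Inserting this in (14) and completing the square in $\xi_s$ proves (17).

We now complete the proof of (i). If $c_3<\infty$, the choice $\chi=1$ gives $D\le c_3/t^3$. In the other direction, take $\xi=u/t^2$ in (16), with $u$ smooth and fixed. This gives
$$
\liminf_{t\to\infty} t^3D\ge\sup_u\Big(\frac{\pi^2}3\iint\eta_s\,u_{ps}-\frac12\|u_s\|^2\Big).
$$
The constraint $\int u_s\,ds=0$ does not affect the supremum, because $\int\eta_s\,ds=0$. The supremum is therefore $\frac{\pi^4}{18}\|\eta_{ps}\|^2$ if the distribution $\partial_p\eta_s$ lies in $L^2$, and is infinite otherwise.

In the first case, $\eta(\cdot,s)\in H^1(\mathcal O)$ for each $s$. Evaluating
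$$
\frac{s(1-s)}{2\eta}=\frac{1-s}{r_A^2r_B}+\frac{s}{r_Ar_B^2}
$$
at two values of $s$ shows that both $r_Z$ are locally absolutely continuous, so (15) applies. In both cases the supremum equals $c_3$. Finally, $c_3>0$, because the quadratic form in (4) is positive definite and $r_Ar_B$ vanishes at the ends of each component of $\mathcal O$. This proves (5).

For the slowly converging example, start from the semicircle on $[-2,2]$. Add successively the functions $\delta_n\sin(\pi j_nx)\mathbf 1_{|x|\le1}$, with $\delta_n=2^{-n}/10$ and integers $j_n$. Every partial sum is a continuous probability density, larger than $1/6$ on $[-1,1]$. Choose $t_n\ge n$ with $\omega(t_n)<\delta_n^2/2$.

As $j_n\to\infty$, the $n$th density converges weakly and boundedly to the previous one, so each $R(t_m)$ tends to its previous value. On the other hand, $c_1=\frac{\pi^2}6\int\rho^3$ increases in the limit by at least $\pi^2\delta_n^2/12$. Since $tD=c_1-tR\ge0$, we can choose $j_n$ inductively so that $t_mD(t_m)>\omega(t_m)$ for all $m\le n$. The uniform limit of these densities is the required example.

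We come to the exponents in (ii). Let $d=d(p)$ be the distance to the nearest singularity. Integrating and inverting the local form of the density gives, on each side of a singularity and for some $\delta'>0$,
$$
r_Z=k_Zd^{\gamma_Z}\big(1+\varphi_Z(d)\big),\qquad \varphi_Z^{(j)}(d)=O(d^{\delta'-j})\quad(j=0,1,2). \tag{18}
$$
Hence $w\ge cd^{-\gamma}$, and $|\partial_p^j\eta|\le C\eta/d^j$ for $j=1,2$. The expansion breaks down where $twd$ is of order one, which defines the scale
$$
\ell=t^{-1/(1-\gamma)},\qquad \ell^2=t^{-\kappa}=t^{-1}\ell^{1+\gamma}=t^{-3}\ell^{3\gamma-1}=t^{-5}\ell^{5\gamma-3}.
$$
Let $c_3(x)$ be the integral (4) restricted to $d\ge x$. Let $\theta$ be a smooth nondecreasing function equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$.

In (16), take $\xi=-\frac{\pi^2}{3t^2}\,\theta\big(d/(L\ell)\big)\,\eta_p$. Since $\eta/z\le w^{-2}$, we have $|\xi_p|/z\le C(twd)^{-2}$. This is below $\frac12$ on the support of $\xi$ when $L$ is large. The first two terms of (16) add up to $\frac{\pi^4}{18t^3}\iint(2\theta-\theta^2)\eta_{ps}^2$, and the third is bounded using (15). In (17), take $\chi=\theta(d/\ell)$, so that the region $d\le2\ell$ contributes $O(\ell^2)$. For large fixed $L$ and large $t$, we obtain
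$$
\frac{c_3(2L\ell)}{t^3}-\frac C{t^5}\int_{L\ell}^1x^{5\gamma-4}dx\;\le\;D\;\le\;\frac{c_3(2\ell)}{t^3}+C\ell^2, \tag{19}
$$
with $C$ independent of $L$.

If $\gamma<1/3$, the left side is at least $\ell^2(cL^{3\gamma-1}-CL^{5\gamma-3})$. Taking $L$ large gives $D\asymp t^{-\kappa}$. If $\gamma=1/3$, both error terms are $O(t^{-3})$. Inserting (18) in (4), with $\ln(1/\ell)=\frac32\ln t$, then gives the second line of (6) and Eq. (7). If $\gamma>1/3$, then $c_3$ is finite and (19) gives
$$
0\le c_3t^{-3}-D\le CJ,\qquad J=t^{-5}\int_\ell^1x^{5\gamma-4}dx .
$$
These are the upper bounds in the last three lines of (6).

For the matching lower bound, let $1/3<\gamma\le3/5$. On one side of a leading singularity put
$$
\psi=(\ell/d)^{2-2\gamma}\,\theta(d/\ell)\,\big(1-\theta(d/d_0)\big),
$$
with $d_0$ small and fixed, and put $\psi=0$ elsewhere. Use $\chi^3=1-\epsilon\psi$ in (17), with $0<\epsilon<\frac12$. The first term of (17), and the part of the second that is quadratic in $\epsilon$, are at most $C\epsilon^2J$. By (15) and an integration by parts, the part linear in $\epsilon$ is
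$$
-\frac{\pi^4\epsilon}{9t^3}\int\psi\,\Big[\int_0^1\eta_{ps}^2\,ds-\frac{(w^{-3})''}{24}\Big]dp . \tag{20}
$$
By (18), the bracket multiplied by $w^3d^2$ tends, as $d\to0$, to
$$
\frac{4\gamma^2-\gamma_A\gamma_B}{20}-\frac{\gamma(3\gamma-1)}8\ \ge\ \frac{\gamma(2-3\gamma)}{16}>0 .
$$
So (20) is at most $-c\epsilon J$ for large $t$. A small fixed $\epsilon$ gives $c_3t^{-3}-D\ge cJ$, as required.

It remains to prove that $t^\kappa D$ converges when $\gamma<1/3$, and to identify the limit. Here we return to the factorization. At fixed $t$, regard $f(Q_{ij})$ as a step function of $(p,q)$ on the triangle $p<q$, equal to zero on the diagonal cells. It is bounded by $f(ct(q-p))\in L^2$, so a subsequence converges weakly as $N\to\infty$ to a function $\phi$ with $\iint\phi=R$.

Consider an interval $I=[p,q]$ of length $h$ and midpoint $m$. The bounds (13) confine $f(Q_{ij})$ to an interval, so they pass to the weak limit. For almost every $I$ we thus have $\phi=f(Q)$, where $Q\ge t\,\Delta X_A\inf_Ir_B^{-1}$, and likewise with $A$ and $B$ exchanged. If $I\subset\mathcal O$, we also have
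$$
\big|Q-t\,\Delta X_A\Delta X_B/h\big|\le th\operatorname*{osc}_Ir_A^{-1}\operatorname*{osc}_Ir_B^{-1}.
$$
Setting $\phi=0$ when $I\not\subset[0,1]$, we can write
$$
D=\int_0^1dm\int_0^\infty dh\,\big[f(t\,w(m)\,h)-\phi\big]. \tag{21}
$$

With $d=d(m)$, the integrand satisfies
$$
|f(twh)-\phi|\le
\begin{cases}
C(h/d)^2\,e^{-cthd^{-\gamma}}, & h\le d,\\
2f(cth^{1-\gamma}), & h>d.
\end{cases} \tag{22}
$$
For $h\le d$, Eq. (18) gives $Q=twh\,(1+O(h^2/d^2))$ and $Q\ge ctwh$, and we use $|f'(x)|=1/(e^x-1)$.

For $h>d$, it suffices to show that $twh$ and $Q$ are both at least $cth^{1-\gamma}$. This is clear for $twh$, and it is clear for $Q$ when $h$ is bounded below. For small $h$, the interval lies within $2h$ of the singularity. If it contains no jump, then $\inf_I r_A^{-1}\inf_I r_B^{-1}\ge ch^{-\gamma}$. If it contains a jump, then $Q\ge ct$. This proves (22).

Split (21) according to the singularity nearest to $m$. By (22), each part is $O(t^{-2/(1-\gamma)})$. Near a singularity that is not leading, (22) holds with a slightly larger $\gamma$, so that part is $o(\ell^2)$. Near a leading singularity, the region $d+h/2>L\ell$ contributes at most
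$$
C\ell^2\Big(L^{3\gamma-1}+\int_{2L/3}^\infty x\,f(cx^{1-\gamma})\,dx\Big),
$$
and the bracket tends to zero as $L\to\infty$.

It is therefore enough to treat the region $d+h/2\le L\ell$ for fixed $L$. We must show that its contribution, divided by $\ell^2$, has a limit depending only on $L$ and the local $\gamma_Z,k_Z$. For the term $f(twh)$, this follows from (18) by rescaling and dominated convergence.

For the term $\phi$, we integrate over all subintervals of a window $W=[p_0-L\ell,p_0+L\ell]$. At a one-sided singularity we take $W$ to be the relevant half of this window, since intervals containing $p_0$ have $\phi\le f(ct)$. Now $Q_{ij}$ depends only on the block $[i,j]$. It is also unchanged by shifts of $a$ or $b$ and by $(a,b)\to(\mu a,b/\mu)$. Applying (11) to the eigenvalues in $W$ shows that the integral of $\phi$ equals $|W|^2\mathcal R[Y_A,Y_B]$, where
$$
\mathcal R[Y_A,Y_B]=\int_0^1Y_AY_B-\iint_{p<q}\ln\frac{\Delta Y_A\,\Delta Y_B}{q-p}-F_{Y_A,Y_B}(1).
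$$
Here $Y_Z$ is the restriction of $X_Z$ to $W$, reparametrized by $[0,1]$, shifted, and multiplied by a factor $\mu_Z$, with $\mu_A\mu_B=t/|W|$. The last term is the free energy of the measures with these quantile functions.

Since $t/\ell=\ell^{\gamma_A-1}\ell^{\gamma_B-1}$, we may take $\mu_Z$ proportional to $\ell^{\gamma_Z-1}$. By (18), the $Y_Z$ then converge uniformly to pure power laws, with slopes uniformly bounded below. The functional $\mathcal R$ is continuous under this convergence, by the continuity of $F$ and dominated convergence. This proves that $K$ exists and is a sum of local contributions. Its positivity follows from (19).

Locality allows us to compute (8) in a solvable example. The argument just given uses only (18) and the boundedness of the densities, so it also applies when $\rho_B$ is uniform with height $r$. Choose $\rho_A$ equal to $\rho_0(x)=g_+x_+^\alpha+g_-x_-^\alpha$ near $0$, with exponent $1$ at its other endpoints. Then $0$ is the only leading singularity, and $\alpha<\frac12$. By (13), $Q_{ij}=t\,\Delta X_A/r$ exactly, so
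$$
D=\frac12\int_0^\infty dh\,f(th/r)\int dx\,\big(\rho_A(x+h)-\rho_A(x)\big)^2 . \tag{23}
$$
Replacing $\rho_A$ by $\rho_0$ changes the inner integral by $O(h^2)$. For $k\ne0$ we have
$$
|\hat\rho_0(k)|^2=S\,\Gamma(1+\alpha)^2|k|^{-2\alpha-2},\qquad S=g_+^2+g_-^2-2g_+g_-\cos\pi\alpha .
$$
Plancherel's theorem gives
$$
\int\big(\rho_0(x+h)-\rho_0(x)\big)^2dx=\frac{S\,\Gamma(1+\alpha)^2}{\Gamma(2\alpha+2)\cos\pi\alpha}\,h^{2\alpha+1}.
$$
Finally, $\int_0^\infty x^{2\alpha+1}f(x)\,dx=\Gamma(2\alpha+2)\zeta(2\alpha+3)$. This yields (8) and completes the proof of (ii).

Several special cases are worth recording. For two single-band densities of power type with square-root edges, $\kappa=6$ and both statements of [6] are correct. For two unit semicircles, $c_1=1/8$ and $c_3=1/384$, in agreement with the exact solution found there. For equal densities of power type, Eq. (26) of [6] holds if and only if every exponent exceeds $1/5$. Eq. (25) of [6] holds if and only if every exponent exceeds $3/7$.

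The expansion already fails for the two standard singularities of random matrix spectra, square-root edges and cubic-root cusps [14], when they face the bulk of the other spectrum. Suppose that such a singularity is leading and that the other density equals $r>0$ at the matching quantile. Each gap edge $g|x-e|^{1/2}$ and each cusp $g|x-e|^{1/3}$ then contributes to $D$, respectively,
$$
\frac{\pi^4}{360}\,g^2r^3\,\frac{\ln t}{t^3}\qquad\text{and}\qquad\zeta(11/3)\,\Gamma(4/3)^2\,g^2\,\Big(\frac rt\Big)^{8/3}.
$$
For example, let $\rho_B$ be the unit semicircle and let $\rho_A$ be the equal mixture of unit semicircles centered at $\pm3$. Then
$$
D=\frac{\ln t}{720\pi\,t^3}+O(t^{-3}).
$$

In summary, for continuous compactly supported densities the dilute expansion is always valid through order $\sigma^{-2}$, and in that generality it cannot be taken further. The next term exists exactly when (4) is finite. For power-law zeros, local anomalous terms appear, much as Fisher-Hartwig terms do for Toeplitz determinants [15]. The large $N$ results carry over to the orthogonal integral, whose free energy is half the unitary one in the usual normalization [4,5]. We have not found a closed form for $K$ when $\kappa<3$ and both densities vanish at the same quantile, and for $3<\kappa\le5$ we have determined only the sign and order of the anomaly. The analogue of the crossover (10) for the orthogonal group is also left open.
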